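# Ghost Relaxations in Occupation-Measure Mean-Field Control: Exact Realization by Classical Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occupation-measure mean-field control (OM-MFC) admits "ghost" velocities, which a single agent can only approach by switching infinitely fast. This paper asks when a population can reproduce such an occupation measure exactly, with every agent following a classical trajectory. We give a necessary and sufficient condition, and a dual formula for the chattering that no population can avoid. The main theorem gives an exact realization whenever the measure has a density that is lower semicontinuous in the state. It holds in every dimension, without convexity, controllability or noise. For a hovering swarm on the line, the condition is also necessary. As an application, a repulsive kernel with a kink at the origin guarantees classical optimal swarms in one dimension, for arbitrary nonconvex control sets and control costs. This conclusion fails for every smooth strictly positive definite kernel.

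## 1 Introduction

Large populations of controlled agents can be described by the joint distribution of their states and controls. Yu, You and Pei [17] use this description to pose OM-MFC as an optimization over measures under a linear Liouville constraint. Their Example 1 identifies a cost of the lifting. If agents move with velocity $\pm1$, a feasible measure may keep the population at rest by assigning both controls to every location. They call this a *ghost relaxation*, and their Frank–Wolfe iterates approach the relaxed optimum through mixtures of classical trajectories.

Several lines of work relate measures to trajectories. Following Young [16], Vinter [15] and Bernard [6, Theorems 18 and 19] showed that solutions of the Liouville equation are mixtures of *relaxed* trajectories, and limits of mixtures of classical ones. The superposition principle [4, Theorem 8.2.1] and its version for measure differential equations [9] follow the *averaged* velocity, which need not be admissible. Extensions to curves with jumps appear in [1, 2]. In mean-field control, the passage from relaxed to classical optimal controls is made under convexity assumptions [11, 12].

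These results do not decide whether a measure with ghost velocities is *itself* a mixture of classical trajectories. It can be, because an occupation measure does not record which agent is where, so agents may exchange places while the population stays at rest. To our knowledge, this question has not been studied. Our contributions are the following.

- **Characterization:** We characterize the exact mixtures of classical trajectories (Theorem 1). We also identify unavoidable chattering with the failure of lower semicontinuity of an explicit functional (Theorem 2).
- **Exact superposition:** Every feasible measure with a density that is lower semicontinuous in the state is an exact classical mixture (Theorem 3). For the hovering swarm this condition is necessary, and a bounded density is not enough (Theorem 4).
- **Existence without convexity:** In one dimension, a kink in the interaction kernel guarantees a classical optimal swarm (Theorem 5). Among strictly positive definite kernels that are $C^2$ on $[0,\infty)$, the kink is necessary for this guarantee (Corollary 3).

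Section 2 recalls the model, and Section 3 states the realization problem. Section 4 gives the characterizations, and Section 5 proves exact superposition. Section 6 presents applications, and Section 7 concludes. Two longer proofs are in the appendices.

## 2 Motivation: The Hovering Swarm

### 2.1 Dynamics and Cost Functional

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal U$ be a compact metric space, and set $\Sigma=[0,T]\times\mathcal X\times\mathcal U$. The map $f:\mathbb R^d\times\mathcal U\to\mathbb R^d$ is continuous, and $L$-Lipschitz in $x$ for every $u$. Write
$$M=\max_{\mathcal X\times\mathcal U}|f|,\qquad \mathcal Lv=\partial_tv+\nabla_xv\cdot f(x,u).$$
Given an initial distribution $\rho_0$ on $\mathcal X$, the feasible set $\Delta$ consists of the finite nonnegative measures $\mu$ on $\Sigma$ and $\nu$ on $\mathcal X$ such that
$$\int\mathcal Lv\,d\mu=\int v(T,\cdot)\,d\nu-\int v(0,\cdot)\,d\rho_0\qquad\text{for all }v\in C^1.\tag{1}$$
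The $(t,x)$-marginal of $\mu$ is then $\rho_t(dx)\,dt$, with probability measures $\rho_t$. The OM-MFC problem of [17] is to minimize over $\Delta$ the cost
$$J(\mu,\nu)=\int\ell_0\,d\mu+\lambda\int_0^T\!\!\iint W(x-y)\,d\rho_t(x)\,d\rho_t(y)\,dt+\int\Psi\,d\nu.$$

### 2.2 Ghost Velocities

**Example 1 (Hovering).** Let $d=1$, $f(x,u)=u$ and $\mathcal U=\{-1,1\}$. For every $\rho_0$, the measure
$$\mu=dt\otimes\rho_0\otimes\tfrac12(\delta_{-1}+\delta_1)\tag{2}$$
is feasible with $\nu=\rho_0$. Its averaged velocity is $0\notin\mathcal U$.

If $\rho_0=\delta_0$, classical trajectories cannot produce (2), since each spends zero time at the origin. If $\rho_0$ is uniform on an interval, they produce it exactly: each agent picks a direction by a fair coin and bounces between the endpoints. The averaged velocity therefore does not determine whether chattering is necessary.

## 3 The Realization Problem

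### 3.1 Problem Statement

A *relaxed trajectory* $\omega=(x,\sigma)$ consists of a Lipschitz curve $x:[0,T]\to\mathcal X$ and a measurable family of probability measures $\sigma_t$ on $\mathcal U$, with
$$\dot x(t)=\int f(x(t),u)\,d\sigma_t(u)\quad\text{for a.e. }t.$$
Its occupation measure is $\mu[\omega]=dt\otimes\delta_{x(t)}\otimes\sigma_t$. It is *classical* if $\sigma_t=\delta_{u(t)}$ for a.e. $t$.

For a finite nonnegative measure $\kappa$ on $\Sigma$, define the velocity variance
$$V(\kappa)=\min_b\int|f(x,u)-b(t,x)|^2\,d\kappa,$$
where $b$ ranges over Borel maps. In particular,
$$V(\mu[\omega])=\int_0^T\!\!\int|f(x(t),u)-\dot x(t)|^2\,d\sigma_t(u)\,dt$$
measures the chattering of $\omega$.

**Definition 1 (Realization).** Let $(\mu,\nu)\in\Delta$. A *realization* of $\mu$ is a random relaxed trajectory with $\mathbb E\,\mu[\omega]=\mu$. We call $\mu$ *classical* if it has a realization that is almost surely classical. Its *ghost content* is
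$$G(\mu)=\inf\mathbb E\,V(\mu[\omega])=\int|f|^2d\mu-\sup\mathbb E\int_0^T|\dot x|^2dt,\tag{3}$$
where the infimum and supremum are over realizations.

By (1), every realization has $x(0)\sim\rho_0$ and $x(T)\sim\nu$. A classical realization thus has exactly the cost $J(\mu,\nu)$ and respects the state constraint.

### 3.2 Decomposition into Subpopulations

We will divide the population into groups that exchange a finite amount of mass. A measure $\kappa$ has *finite defect* if there is a finite signed measure $\partial\kappa$ on $(0,T)\times\mathbb R^d$ with
$$\int\mathcal Lv\,d\kappa=-\int v\,d(\partial\kappa)\qquad\text{for all }v\in C_c^1((0,T)\times\mathbb R^d).$$
Equivalently, $|\int\mathcal Lv\,d\kappa|\le C\|v\|_\infty$ for these $v$. A feasible $\mu$ has $\partial\mu=0$.

**Definition 2 (Tree).** A *tree* for $\mu$ is a family of nonnegative measures $\mu_i$ of finite defect, indexed by disjoint finite sets $I_0=\{o\},I_1,I_2,\dots$. Each $i\in I_n$ with $n\ge1$ has a parent $i^-\in I_{n-1}$. Each measure is the sum of its children, and $\mu_o=\mu$.

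A node may have a single child, so any finite decomposition of $\mu$ into measures of finite defect defines a tree.

## 4 Properties of Classical Occupation Measures

Throughout Sections 4 and 5, $(\mu,\nu)\in\Delta$. The first lemma realizes all levels of a tree at once. Here $\mathrm{TV}$ denotes essential variation in time.

**Lemma 1 (Labeled Realization).** *Given a tree for $\mu$, there are a realization $(x,\sigma)$ and random functions $z^i:[0,T]\to[0,1]$ such that $\sum_{i\in I_n}z^i=1$ a.e. for every $n$, and*
$$\mathbb E\int_0^Tz^i(t)\int\varphi(t,x(t),u)\,d\sigma_t(u)\,dt=\int\varphi\,d\mu_i\tag{4}$$
*for every $i$ and every bounded Borel $\varphi$. Moreover, $\mathbb E\,\mathrm{TV}(z^i)\le\|\partial\mu_i\|$.*

The proof is in Appendix A. The essential point is that the weights $z^i$ depend on the agent and on time, but not on $u$.

**Theorem 1 (Characterization).** *The measure $\mu$ is classical if and only if it has a tree with $\sum_{i\in I_n}V(\mu_i)\to0$.*

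**Proof.** Given such a tree, apply Lemma 1, and let $b_i$ attain $V(\mu_i)$. Since $\dot x(t)$ is the mean of $f(x(t),\cdot)$ under $\sigma_t$,
$$\int|f-\dot x|^2d\sigma_t\le\sum_{i\in I_n}z^i(t)\int|f-b_i(t,x(t))|^2d\sigma_t.$$
By (4), $\mathbb E\,V(\mu[\omega])\le\sum_{i\in I_n}V(\mu_i)\to0$. Hence, almost surely and for a.e. $t$, we have $f(x(t),u)=\dot x(t)$ for $\sigma_t$-a.e. $u$.

There is a Borel map $h$ such that $h(\sigma,\zeta)$ has law $\sigma$ when $\zeta$ is uniform on $[0,1]$ [10, Lemma 3.22]. Take $\zeta$ independent of $\omega$ and put $u(t)=h(\sigma_t,\zeta)$. By Fubini's theorem, $(x,u)$ is a classical realization.

Conversely, take a classical realization. Let $\mathcal F_n$ be increasing finite $\sigma$-algebras that together generate the $\sigma$-algebra of the random element $\dot x\in L^2(0,T)$. For each atom $A_i$ of $\mathcal F_n$, set $\mu_i=\mathbb E[1_{A_i}\mu[\omega]]$. These measures have zero defect and form a tree. Choosing $b_i(t)=\mathbb E[\dot x(t)\mid A_i]$ gives
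$$\sum_{i\in I_n}V(\mu_i)\le\mathbb E\,\big\|\dot x-\mathbb E[\dot x\mid\mathcal F_n]\big\|_{L^2}^2\to0.\qquad\square$$

A single level of Lemma 1 counts switches. This special case is close to the superposition principles of [1, 2], and for smooth densities it reflects the minimal jump rates used in velocity-jump processes [7].

**Corollary 1 (Number of Switches).** *Let $\mathcal U$ be finite, and let $\mu_u$ be the part of $\mu$ with control $u$. A classical realization with finite expected number of switches exists if and only if every $\mu_u$ has finite defect. The least expected number is $\frac12\sum_u\|\partial\mu_u\|$.*

**Proof.** A control switches $\frac12\sum_u\mathrm{TV}(1_{u(\cdot)=u})$ times. Every classical realization satisfies
$$\int\mathcal Lv\,d\mu_u=\mathbb E\int_0^T1_{u(t)=u}\,\frac d{dt}v(t,x(t))\,dt,$$
which gives the lower bound. For the upper bound, apply Lemma 1 to $(\mu_u)$. By (4), $\sigma_t=\delta_u$ wherever $z^u(t)>0$. The realization is therefore classical, with $z^u=1_{u(\cdot)=u}$. $\square$

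We next express the ghost content in terms of $\mu$ alone. For $v=(v_1,\dots,v_n)$ of class $C^1$, put $\|v\|=\max_i\max_{[0,T]\times\mathcal X}|v_i|$ and
$$P(v)=\int\max_i\mathcal Lv_i\,d\mu,\qquad\overline P(v)=\liminf_{\|w-v\|\to0}P(w),$$
$$\Lambda_v(x)=\int_0^T\max_i\frac d{dt}v_i(t,x(t))\,dt.$$
The idea of describing a relaxed variation through vector fields with finite divergence, or through measures on curves, comes from the theory of weighted BV spaces [3, 5].

**Theorem 2 (Duality).** *For every $n$ and $v$,*
$$\overline P(v)=\sup\mathbb E\,\Lambda_v(x),\tag{5}$$
*where the supremum is over realizations of $\mu$. Moreover, $G(\mu)=0$ if and only if $P$ is lower semicontinuous under uniform convergence for every $n$.*

**Proof.** Jensen's inequality gives $\mathbb E\Lambda_w\le P(w)$. The quantity $\Lambda_w(x)$ is the supremum, over partitions of $[0,T]$, of
$$\sum_j\max_i\big[w_i(t_{j+1},x(t_{j+1}))-w_i(t_j,x(t_j))\big].$$
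It is therefore lower semicontinuous in $w$ and at least $-2\|w\|$. Fatou's lemma gives "$\ge$" in (5).

For the reverse inequality, note that (1) gives $P(w)\ge-2\|w\|$. For $k>2$, the functional
$$P_k(v)=\inf_w\{P(w)+k\|v-w\|\}$$
is thus finite and sublinear. Its near-minimizers tend to $v$ as $k\to\infty$, so $\overline P(v)\le\sup_kP_k(v)$.

Fix $k$ and $v$. By the Hahn–Banach theorem there is a linear $l\le P_k$ with $l(v)=P_k(v)$. Since $l\le P$, the value $l(w)$ depends only on $\mathcal Lw\in L^1(\mu;\mathbb R^n)$. Extend it to that space below the sublinear functional $g\mapsto\int\max_ig_i\,d\mu$. This gives
$$l(w)=\sum_i\int\beta_i\,\mathcal Lw_i\,d\mu,\qquad\beta_i\ge0,\quad\sum_i\beta_i=1.$$
Since $l\le k\|\cdot\|$, each $\beta_i\mu$ has finite defect. Lemma 1 then yields a realization with
$$\mathbb E\Lambda_v\ge\mathbb E\int_0^T\sum_iz^i\,\frac d{dt}v_i(t,x(t))\,dt=l(v)=P_k(v).$$
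This proves (5).

Every realization satisfies $P(v)-\mathbb E\Lambda_v\le C_v\big(\mathbb E\,V(\mu[\omega])\big)^{1/2}$, by the Cauchy–Schwarz inequality. So $G(\mu)=0$ implies $\overline P=P$.

Conversely, let $(b_i)$ be a finite $\varepsilon$-net of the ball of radius $M$, and take $v_i=2b_i\cdot x-|b_i|^2t$. On that ball,
$$|p|^2-\varepsilon^2\le\max_i\big(2b_i\cdot p-|b_i|^2\big)\le|p|^2.$$
By (3) and (5),
$$\big|G(\mu)-\big(P(v)-\overline P(v)\big)\big|\le\varepsilon^2T.$$
Letting $\varepsilon\to0$ recovers $G(\mu)$ and completes the proof. $\square$

## 5 Exact Superposition for Lower Semicontinuous Densities

Theorem 2 links realization to lower semicontinuity results of Serrin type [14], which require some regularity in $x$. The next theorem shows that very little regularity already gives an exact realization. It allows an arbitrary singular part, provided the velocity there is a function of $(t,x)$.

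**Theorem 3 (Exact Superposition).** *Suppose there is a Borel set $D\subset[0,T]\times\mathbb R^d$, possibly empty, such that $V(\mu|_{D\times\mathcal U})=0$ and*
$$\mu|_{D^c\times\mathcal U}=m(t,x,u)\,dx\,\pi_t(du)\,dt\tag{6}$$
*as measures on $[0,T]\times\mathbb R^d\times\mathcal U$. Here $\pi_t$ is a measurable family of probability measures on $\mathcal U$, and $m$ is a Borel function with values in $[0,\infty]$ that is lower semicontinuous in $x\in\mathbb R^d$. Then $\mu$ is classical.*

No regularity in $t$ or $u$ is required. Separating $\mu$ by control value generally creates an infinite defect, even when $m$ is continuous. We instead separate the controls approximately, in a way that can be repeated.

Call a measure $0\le\kappa\le\mu$ *regular* if it has finite defect and $\kappa|_{D^c\times\mathcal U}$ has the form (6), with its own density that is lower semicontinuous in $x$.

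**Lemma 2 (Splitting).** *For every $\varepsilon>0$, a regular $\kappa$ is a finite sum of regular measures $\kappa_i$ with $\sum_iV(\kappa_i)\le\varepsilon$.*

**Proof.** Let $m$ be the density of $\kappa$, and fix $\delta>0$. Partition $\mathcal U$ into Borel sets $A_1,\dots,A_n$, with points $u_i\in A_i$ such that $|f(x,u)-f(x,u_i)|\le\delta$ on $\mathcal X\times A_i$. Set
$$r_i(t,x)=\int_{A_i}m\,d\pi_t,\qquad r=\sum_ir_i.$$
Mollify the simplex-valued function $(r_i/r)_i$, taken constant where it is undefined. This gives smooth $\theta_i(t,x)\ge0$ with bounded derivatives such that
$$\sum_i\theta_i=1,\qquad\sum_i\iint|r_i-\theta_ir|\,dx\,dt\le\delta.\tag{7}$$

The groups $\theta_i\kappa$ have about the right sizes, but each still uses all the controls. We now let them trade controls without changing their sizes. Define
$$g(t,x,u)=\inf_y\big\{\min(m(t,y,u),k)+k|x-y|\big\}.$$
This function is bounded and $k$-Lipschitz in $x$. By lower semicontinuity, it increases to $m$ as $k\to\infty$. For each $x$ it is universally measurable in $(t,u)$. After setting it to zero on a null set of $(t,u)$, we may assume that it is Borel and vanishes for $x\notin\mathcal X$.

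Put $g_i=\int_{A_i}g\,d\pi_t$ and, for $i\ne j$,
$$p_{ij}=1_{A_j}(u)\,\theta_i\,g\,\frac{\theta_jg_i}{\max(\theta_ig_j,\theta_jg_i)+1/k}.$$
This is the density that group $i$ gives to group $j$. It is uniformly Lipschitz in $x$ and satisfies $0\le p_{ij}\le1_{A_j}\theta_im$. Its integral $\bar p_{ij}=\int p_{ij}\,d\pi_t$ is symmetric in $i$ and $j$. Define
$$w_i=\sum_{j\ne i}(p_{ji}-p_{ij}),\qquad\kappa_i=\theta_i\kappa+w_i\,dx\,\pi_t(du)\,dt.$$
The $\kappa_i$ are nonnegative and sum to $\kappa$. Over $D^c$ they have the densities $\theta_im+w_i$, which are lower semicontinuous in $x$.

The measure $\theta_i\kappa$ has finite defect, because $\theta_i\mathcal Lv=\mathcal L(\theta_iv)-v\mathcal L\theta_i$. By symmetry, $\int w_i\,d\pi_t=0$. The time derivative therefore drops out of the other term:
$$\iiint w_i\,\mathcal Lv\,d\pi_t\,dx\,dt=-\iint v\,\operatorname{div}_x\Big(\int w_if\,d\pi_t\Big)dx\,dt.$$
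The field in parentheses is uniformly Lipschitz in $x$ and supported in $\mathcal X$. Hence $\kappa_i$ is regular.

To bound $V(\kappa_i)$, take $b=f(x,u_i)$ on $D^c$, and on $D$ take the velocity of $\mu$ there. Then
$$\sum_iV(\kappa_i)\le\delta^2T+4M^2\sum_{i\ne j}\iint(\theta_ir_j-\bar p_{ij})\,dx\,dt.$$
As $k\to\infty$, dominated convergence gives $\bar p_{ij}\to\min(\theta_ir_j,\theta_jr_i)$ in $L^1$. Since
$$\theta_ir_j-\theta_jr_i=\theta_i(r_j-\theta_jr)-\theta_j(r_i-\theta_ir),$$
the sum over $i\ne j$ has limit at most $2\delta$, by (7). Choose $\delta$ small and then $k$ large. $\square$

**Proof of Theorem 3.** The measure $\mu$ is regular. Given regular measures indexed by $I_{n-1}$, split each by Lemma 2 with $\varepsilon=2^{-n}/|I_{n-1}|$. The resulting tree has $\sum_{i\in I_n}V(\mu_i)\le2^{-n}$, so Theorem 1 applies. $\square$

### 5.1 Sharpness of the Density Condition

For the hovering swarm, the ghost content can be computed exactly. Let $\rho_*$ be the pointwise supremum of all continuous $g\ge0$ with $g\,dx\le\rho_0$. This family is closed under maxima, so $\rho_*$ is the limit of an increasing sequence in it. Thus $\rho_*$ is the largest lower semicontinuous function with $\rho_*\,dx\le\rho_0$.

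**Theorem 4 (Ghost Content of Hovering).** *The measure (2) satisfies*
$$G(\mu)=T\Big(1-\int\rho_*\,dx\Big).$$
*It is classical if and only if $\rho_0$ has a lower semicontinuous density.*

**Proof.** By Theorem 3, the subpopulation $\rho_*\,dx$ can hover classically. Let the other agents follow constant relaxed trajectories, each of which has variance $T$. This proves "$\le$" and the "if" statement.

For any realization, let $h_n(y)$ be the expected number of indices $0\le j<n$ for which $y$ lies strictly between $x(jT/n)$ and $x((j+1)T/n)$. By Fatou's lemma, $h_n$ is lower semicontinuous. For continuous $\varphi\ge0$,
$$\int\varphi h_n\,dy\le\mathbb E\int_0^T\varphi(x(t))\,|\dot x(t)|\,dt\le T\int\varphi\,d\rho_0.$$
Hence $h_n\le T\rho_*$, and
$$\mathbb E\int_0^T|\dot x|^2dt\le\mathbb E\int_0^T|\dot x|\,dt=\lim_n\int h_n\,dy\le T\int\rho_*\,dx.$$
By (3), this proves "$\ge$", and with it the "only if" statement. $\square$

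If $\rho_0$ is uniform on a Cantor set of positive measure, then $\rho_*=0$. This swarm has a bounded density, yet it has the same ghost content as a point mass.

By Corollary 1, hovering with a finite expected number of switches is possible exactly when the density has bounded variation. Theorem 3 therefore reaches strictly beyond the finite-switching case.

## 6 Applications

### 6.1 Constant-Speed Vehicles

Consider vehicles that can turn but cannot slow down, so that $\dot x=u\in\mathbb R^d$ with $|u|=1$.

**Corollary 2 (Unit-Speed Realization).** *Let $(\rho,j)$ be a Borel weak solution of $\partial_t\rho+\operatorname{div}j=0$, where each $\rho(t,\cdot)$ is a probability density supported in $\mathcal X$. Suppose that $\rho$ and $j$ are continuous in $x$, and that $|j|\le\rho$ with strict inequality where $\rho>0$. Then a population of unit-speed classical trajectories has exactly the density $\rho$ and the flux $j$.*

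**Proof.** Let $\pi$ be uniform on the unit sphere. Where $\rho>0$, put $F=j/\rho$ and
$$m=\rho\,\frac{1-|F|^2}{|u-F|^d},$$
and put $m=0$ elsewhere. The Poisson kernel has mass one and mean $F$, so $m\,dx\,\pi(du)\,dt$ is feasible. Since $m$ is lower semicontinuous in $x$, Theorem 3 applies. $\square$

### 6.2 Existence of Classical Optimal Swarms

A single agent with $\dot x=\pm1$ and $x(0)=0$ cannot attain the infimum of $\int x^2dt$. Repulsion of the right kind removes this obstruction for a population, however weak the repulsion is.

We make the following assumptions.

- The dimension is $d=1$, the dynamics are $f(x,u)=u$, and $\mathcal U\subset\mathbb R$ is compact.
- The running cost is $\ell_0=\ell(t,x)+c(u)$ with $\ell\in C^2$. The functions $c$ and $\Psi$ are continuous.
- The state set is an interval containing $\operatorname{supp}\rho_0+[-MT,MT]$.
- The weight $\lambda$ is positive, and $W$ is even and $C^2$ on $[0,\infty)$.

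**Theorem 5 (Classical Minimizers).** *If $W'(0+)<0$, then OM-MFC has a classical minimizer for every $\rho_0$. Moreover, the state marginals $(\rho_t)$ of any minimizer are those of a classical minimizer.*

The theorem covers $W(x)=e^{-|x|}$. It assumes no convexity of $\mathcal U$, $c$, $\ell$ or $J$. The proof, in Appendix B, shows that the optimal swarm mixes controls only on a spatially open set, where its density is continuous in $x$.

**Corollary 3 (Necessity of the Kink).** *Suppose in addition that $\iint W(x-y)\,d\varsigma(x)\,d\varsigma(y)>0$ for every nonzero compactly supported signed measure $\varsigma$. Then a classical minimizer exists for all data as above if and only if $W'(0+)<0$.*

**Proof.** Positive definiteness gives $W\le W(0)$. So if the kink is absent, then $W'(0+)=0$ and $W\in C^2(\mathbb R)$. Take $\mathcal U=\{\pm1\}$, $c=\Psi=0$, $\rho_0=\delta_0$ and $\ell=-2\lambda W*\rho_0$. Up to a constant,
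$$J=\lambda\int_0^T\!\!\iint W(x-y)\,d(\rho_t-\rho_0)(x)\,d(\rho_t-\rho_0)(y)\,dt.$$
Every minimizer has $\rho_t=\rho_0$. Its flux is then constant in $x$ and compactly supported, hence zero. The only minimizer is therefore (2), and $G(\mu)=T$ by Theorem 4. $\square$

In particular, the guarantee fails for the Gaussian kernel used in [17].

The regularity of $\ell$ is also sharp. Repeat the construction with $W=e^{-|x|}$ and $\rho_0$ uniform on a Cantor set of positive measure. Then $\ell\in C^{1,1}$, because $(W*\rho_0)''=W*\rho_0-2\rho_0$, and no minimizer is classical.

**Example 2 (An Explicit Optimal Swarm).** Take $\mathcal U=\{\pm1\}$, $\ell=x^2$, $c=\Psi=0$, $\rho_0=\delta_0$, $W=-|x|$ and $T\ge\lambda$. On $\mathcal X=[-T,T]$, this kernel is equivalent, up to a constant, to the positive semidefinite kernel $(2T-|x|)_+$.

In terms of the quantile function $X(t,q)$ of $\rho_t$,
$$J=\int_0^T\!\!\int_0^1\big[X^2-2\lambda(2q-1)X\big]\,dq\,dt.$$
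The optimal $X(t,q)$ is thus the projection of $\lambda(2q-1)$ onto $[-t,t]$. The optimal distribution has density $1/(2\lambda)$ on $|x|<\min(t,\lambda)$, with its remaining mass at $\pm t$.

No finite mixture of trajectories produces this distribution, but the following population does. Each agent leaves the origin in a direction chosen by a fair coin. It reverses at a time uniform on $[0,\lambda]$, and afterwards bounces between $\pm\lambda$. The expected number of switches is $(T+\lambda)/(2\lambda)$, which equals the minimum in Corollary 1.

## 7 Conclusions

This paper studied when the ghost relaxations of OM-MFC can be carried out exactly by classical agents. A lower semicontinuous density is always sufficient, and it is necessary for hovering on the line. In one dimension, a kink in the interaction kernel supplies this regularity at the optimum and so restores existence without convexity.

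Two questions remain open. We do not know whether $G(\mu)=0$ always implies that $\mu$ is classical, although Theorem 4 shows this for hovering. We also do not know whether Theorem 5 has a counterpart in higher dimensions, where Coulomb repulsion is the natural candidate.

## Appendix A: Proof of Lemma 1

We use the following case of [4, Theorem 8.2.1]. If a narrowly continuous family of probability measures on a Euclidean space solves the continuity equation with a bounded Borel velocity field, then it is the family of time marginals of a random integral curve of that field. As in [2], we apply this result in an enlarged state space. Here the additional variable moves along the tree.

**Step 1: Smoothing.** Fix a large $N$ and let $\varepsilon=1/N$. Let $\phi$ be a smooth probability density supported in the open $\varepsilon$-ball of $\mathbb R^{1+d}$. Convolving in $(t,x)$, define
$$\mu_i^\varepsilon(t,x,du)=\phi*\mu_i,\qquad r_i=\mu_i^\varepsilon(t,x,\mathcal U),\qquad s_i=\phi*\partial\mu_i,$$
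$$j_i(t,x)=\int\phi(t-t',x-x')\,f(x',u)\,d\mu_i(t',x',u).$$
For $\varepsilon\le t\le T-\varepsilon$,
$$\partial_tr_i+\operatorname{div}j_i=s_i,\qquad|j_i|\le Mr_i,\qquad\Big|j_i-\int f(x,u)\,\mu_i^\varepsilon(t,x,du)\Big|\le L\varepsilon r_i.$$
Also $s_o=0$, and each $s_i$ is the sum of the sources of its children.

**Step 2: Motion along the tree.** Let $\mathcal I=I_1\cup\dots\cup I_N$, and let $(e_i)$ be the standard basis of $\mathbb R^{\mathcal I}$. Place the nodes at $\zeta_o=0$ and $\zeta_i=\zeta_{i^-}+e_i$. Fix a closed ball $B$ containing the unit neighborhood of $\mathcal X$, and define
$$\Pi_t=\sum_{i\in I_N}r_i(t,x)\,dx\otimes\delta_{\zeta_i}+\alpha\sum_{i\in\mathcal I}1_B\,dx\otimes\mathcal H^1|_{[\zeta_{i^-},\zeta_i]}.$$
We choose $\alpha>0$ so that $\Pi_t$ has mass $1+\varepsilon$.

Use the velocity $(j_i/r_i,0)$ at the leaf $\zeta_i$ where $r_i>0$. Use $(0,\alpha^{-1}s_ie_i)$ on the open edge $(\zeta_{i^-},\zeta_i)$, and zero elsewhere. Testing the continuity equation with $v(t,x,z)$ gives the integral in $(t,x)$ of
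$$-\sum_{i\in I_N}s_i\,v(\cdot,\zeta_i)+\sum_{i\in\mathcal I}s_i\,\big[v(\cdot,\zeta_i)-v(\cdot,\zeta_{i^-})\big].$$
The coefficient at each node vanishes, by Step 1. Hence there is a random integral curve $(x,z)$ on $[\varepsilon,T-\varepsilon]$ with marginals $\Pi_t/(1+\varepsilon)$. Extend it constantly to $[0,T]$. Put $z^o=1$, and put $z^i=0$ at levels beyond $N$.

Let $\sigma_t=\mu_i^\varepsilon(t,x(t),\cdot)/r_i(t,x(t))$ when $t\in[\varepsilon,T-\varepsilon]$ and $z(t)$ is the leaf $\zeta_i$, and let $\sigma_t=0$ otherwise. Then, almost surely and for a.e. $t$,
$$|\dot x|\le M,\qquad\Big|\dot x-\int f\,d\sigma_t\Big|\le L\varepsilon,\qquad z^i\ge0,\qquad\sum_{i\in I_n}z^i\le1.$$
For $i\in\mathcal I$ we also have
$$(1+\varepsilon)\,\mathbb E\,\mathrm{TV}(z^i)=\int_\varepsilon^{T-\varepsilon}\!\!\int|s_i|\,dx\,dt\le\|\partial\mu_i\|.$$
At a leaf, $z^i$ equals $1$ if the leaf is $i$ or descends from $i$, and equals $0$ otherwise. Therefore, for $i\in\mathcal I\cup\{o\}$ and continuous $\varphi$,
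$$(1+\varepsilon)\,\mathbb E\int_0^Tz^i\int\varphi\,d\sigma_t\,dt=\int_\varepsilon^{T-\varepsilon}\!\!\iint\varphi\,\mu_i^\varepsilon(t,x,du)\,dx\,dt.\tag{8}$$

**Step 3: Passage to the limit.** Let $\mathcal Y$ be the weak$^*$ compact set of nonnegative measures on $[0,T]\times\mathcal U$ with time marginal at most $dt$. The variation bound for each $z^i$ does not depend on $N$. The laws of $(x,\sigma_t\,dt,(z^i))$ are therefore tight in
$$C([0,T];B)\times\mathcal Y\times\prod_iL^1(0,T;[0,1]).$$
Take a subsequence that converges in law as $N\to\infty$.

The functional inside the expectation in (8) is bounded and continuous on this space. The right side tends to $\int\varphi\,d\mu_i$, since $\mu_i$ gives no mass to $t=0,T$. This proves (4) for continuous $\varphi$, and hence for bounded Borel $\varphi$. The integrated differential equation becomes exact in the limit, and the variation bounds persist by lower semicontinuity.

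Now take $i=o$ in (4). The choice $\varphi=1$ shows that $\sigma_t$ is a probability measure for a.e. $t$. The choice $\varphi=\operatorname{dist}(x,\mathcal X)$ shows that the curve stays in $\mathcal X$. Finally, summing (4) over $I_n$ with $\varphi=1$ gives $\sum_{i\in I_n}z^i=1$ a.e. $\square$

## Appendix B: Proof of Theorem 5

We work with quantiles, in which the interaction $-|x-y|$ becomes linear. This device is standard for one-dimensional interaction energies; see [8].

**Step 1: Ordered trajectories.** The set $\Delta$ is nonempty and weak$^*$ compact. By Lemma 1, each feasible flow $t\mapsto\rho_t$ is $M$-Lipschitz in the Wasserstein distance. Hence $J$ is continuous on $\Delta$ and has a minimizer. Let $\mu^*$ be any minimizer, let $(x,\sigma)$ realize it, and let $X(t,q)$, $0<q<1$, be the quantile function of $x(t)$.

Let $K=\operatorname{co}\mathcal U$, and let $\hat c$ be the convex envelope of $c$ on $K$. The complement in $K$ of the contact set $\{u\in\mathcal U:c(u)=\hat c(u)\}$ is an at most countable union of disjoint intervals $(a_k,b_k)$. On each of them $\hat c$ is affine.

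For $p\in(a_k,b_k)$, let $\sigma^p$ be the probability measure on $\{a_k,b_k\}$ with mean $p$. For the other $p\in K$, let $\sigma^p=\delta_p$. Then $\int c\,d\sigma^p=\hat c(p)$. Through the controls $\sigma^{\dot Y}$, any measurable family of Lipschitz curves $Y(\cdot,q)$ with $\dot Y\in K$ and $Y(0,q)=X(0,q)$ defines an element of $\Delta$.

For $s<t$ we have $x(t)-x(s)\in(t-s)K$, and hence $X(t,q)-X(s,q)\in(t-s)K$. The monotone coupling minimizes every convex cost of the displacement [13, Theorem 2.9]. Together with Jensen's inequality, this gives
$$\int_0^1\hat c\Big(\frac{X(t,q)-X(s,q)}{t-s}\Big)dq\le\frac1{t-s}\,\mathbb E\int_s^t\!\!\int c\,d\sigma_r\,dr.$$
Summing over finer and finer partitions yields $\iint\hat c(\dot X)\,dt\,dq\le\int c\,d\mu^*$. The measure $\mu$ defined by $X$ is therefore a minimizer with the same state marginals. We show that it satisfies the hypothesis of Theorem 3.

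**Step 2: A potential for each quantile.** Put $\gamma=-W'(0+)>0$ and $W_1=W+\gamma|\cdot|\in C^2(\mathbb R)$. Define
$$\Phi_q(t,x)=\ell(t,x)+2\lambda\int_0^1W_1(x-X(t,q'))\,dq'-2\lambda\gamma(2q-1)x.$$
For any family $Y$,
$$\iint|Y(t,q)-Y(t,q')|\,dq\,dq'\ge2\int_0^1(2q-1)\,Y(t,q)\,dq,$$
with equality for $X$. Suppose that $Y$ differs from $X$ only for $q$ in a set $E$, has the same endpoints, and has no larger control cost. Optimality then gives
$$0\le\int_E\int_0^T\big[\Phi_q(t,Y)-\Phi_q(t,X)\big]\,dt\,dq+C|E|^2,\tag{9}$$
where $C$ depends only on the data.

We have $\partial_x\Phi_q=4\lambda\gamma\,(H-q)$, where
$$H(t,x)=\frac12+\frac1{4\lambda\gamma}\Big(\partial_x\ell(t,x)+2\lambda\int_0^1W_1'(x-X(t,q'))\,dq'\Big).$$
Both $H$ and $\partial_xH$ are continuous.

Let $\mathcal T$ be the Borel set of times $s\in(0,T)$ at which $\dot X(s,q)$ exists for a.e. $q$. It has full measure. For $s\in\mathcal T$, the difference quotients of $X$ converge in $L^1(dq)$. Since $W_1''$ is locally uniformly continuous, $\partial_tH(s,\cdot)$ exists and is continuous, and
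$$H(s+h,x+ph)=H(s,x)+h\,(\partial_tH+p\,\partial_xH)(s,x)+o(h)\tag{10}$$
uniformly for bounded $x$ and $p$.

**Step 3: Comparison with cones.** Given $k$, an apex $(s,y)$ and an interval $[s-\tau,s+\tau]\subset(0,T)$, put
$$\mathcal C(t)=y+(t-s)[a_k,b_k].$$
Call $X(\cdot,q)$ *trapped* if $X(s\pm\tau,q)$ lies in the interior of $\mathcal C(s\pm\tau)$ for both signs. In that case, let $Y(t,q)$ be the projection of $X(t,q)$ onto $\mathcal C(t)$ for $|t-s|\le\tau$, and let $Y=X$ at other times.

The curve $Y$ is Lipschitz, has the same endpoints, and satisfies $\dot Y\in\{\dot X,a_k,b_k\}$ a.e. Let $A$ be the affine function that equals $\hat c$ on $[a_k,b_k]$. Then $\hat c-A$ is nonnegative and vanishes at $a_k$ and $b_k$, while $\int A(\dot Y)\,dt=\int A(\dot X)\,dt$. So the control cost does not increase.

Applying (9) to sets $E$ of arbitrarily small measure shows that, for a.e. trapped $q$,
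$$\int_0^T\Phi_q(t,Y(t,q))\,dt\ge\int_0^T\Phi_q(t,X(t,q))\,dt.\tag{11}$$
Being trapped is an open condition on $(s,y,\tau)$, and the left side is continuous in these parameters. Using rational parameters, we find a single null set of $q$ outside which (11) holds for every trapping cone.

**Step 4: The equation at ghost points.** Let $S_k=\{(s,q):\dot X(s,q)\in(a_k,b_k)\}$. Take $(s,q)\in S_k$, with $0<s<T$ and $q$ outside the null set, and put $y=X(s,q)$. For small $\tau$, the curve lies in the cone with apex $(s,y)$ on $[s-\tau,s+\tau]$ and is trapped by it.

Suppose that $H(s,y)>q$. Take $\tau$ small and then lower the apex slightly. The projection lowers the curve, strictly near $s$, within a region where $\partial_x\Phi_q>0$. This contradicts (11). The case $H(s,y)<q$ is symmetric. Hence a.e. point of $S_k$ lies in
$$Z=\{(s,q):H(s,X(s,q))=q\}.$$

At a.e. point of $Z$, both partial derivatives of $X$ exist and are finite, and the point is not isolated in either section of $Z$ through it. Differentiating along these sections, using (10) in the time direction, gives
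$$\partial_tH+\dot X\,\partial_xH=0,\qquad\partial_xH\;\partial_qX=1\qquad\text{a.e. on }Z.\tag{12}$$
In particular, $\partial_xH>0$ there. So for a.e. $(s,q)\in S_k$, the point $(s,X(s,q))$ satisfies
$$\partial_tH+a_k\,\partial_xH<0<\partial_tH+b_k\,\partial_xH.\tag{13}$$

**Step 5: The ghost region is open in space.** Fix such a point $(s,q_0)$ with $s\in\mathcal T$, and let $y_0=X(s,q_0)$. We may assume that $q\mapsto X(\cdot,q)$ is continuous at $q_0$ in the uniform norm. Since the curves are ordered and equi-Lipschitz, this excludes only countably many $q_0$.

For $q$ near $q_0$, let $y(q)$ be the solution of $H(s,y(q))=q$ near $y_0$. It is continuous and strictly increasing. Let $\mathcal C_q$ be the cone with apex $(s,y(q))$. Choose $\tau$ small, and then take $q$ close enough to $q_0$. The following hold on $[s-\tau,s+\tau]$.

- The curve $X(\cdot,q)$ is trapped by $\mathcal C_q$, because this is true at $q_0$.
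- The curve and the cone lie in a rectangle on which $\partial_xH>0$.
- By (10) and (13), $H(t,\min\mathcal C_q(t))\le q\le H(t,\max\mathcal C_q(t))$.

Within the rectangle, $\Phi_q(t,\cdot)$ is thus strictly increasing above the cone and strictly decreasing below it. The projection strictly lowers $\Phi_q$ wherever it moves the curve. By (11), it does not move the curve at all, so $X(s,q)=y(q)$ for a.e. $q$ near $q_0$. By monotonicity this holds for all $q$ near $q_0$.

Consequently, the distribution function $R(s,\cdot)$ of $\rho_s$ equals $H(s,\cdot)$ near $y_0$.

**Step 6: Conclusion.** Let $O_k$ be the set of $(s,x)$ such that $s\in\mathcal T$, (13) holds at $(s,x)$, and $R(s,\cdot)=H(s,\cdot)$ near $x$. These sets are Borel and disjoint, and their sections at each time are open.

By Step 5, $(s,X(s,q))\in O_k$ for a.e. $(s,q)\in S_k$. Conversely, suppose that $(s,X(s,q))\in O_k$. Then $R(s,\cdot)$ is continuous at $X(s,q)$, so $(s,q)\in Z$. By (12) and (13), at a.e. such point,
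$$\dot X=-\partial_tH/\partial_xH\in(a_k,b_k).$$
On $O_k$ the state density is $\partial_xH$. Therefore
$$\mu|_{O_k\times\mathcal U}=\frac{1_{O_k}}{b_k-a_k}\Big[(\partial_tH+b_k\partial_xH)\,\delta_{a_k}-(\partial_tH+a_k\partial_xH)\,\delta_{b_k}\Big]\,dx\,dt.$$
The coefficients of $\delta_{a_k}$ and $\delta_{b_k}$ are positive and continuous in $x$ on the open sections of $O_k$, and vanish elsewhere. They are thus lower semicontinuous in $x$. Summing over $k$ gives (6), with $D^c=\bigcup_kO_k$ and with $\pi$ any probability measure that charges every $a_k$ and $b_k$.

Over $D$, the control is $\delta_{\dot X}$. Two ordered curves that touch at an interior time have the same derivative there, whenever both derivatives exist. So $\dot X$ is a.e. a function of $(t,X)$, and $V(\mu|_{D\times\mathcal U})=0$. By Theorem 3, the minimizer $\mu$ is classical. $\square$
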